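# EXACT CONVERGENCE RATES OF EXPECTED PRODUCTS OF RANDOM MATRICES: APPLICATION TO ADAPTIVE FILTERS WITH I.I.D. INPUT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Independence Assumption predicts the convergence rate of the mean error of an adaptive algorithm correctly to first order in the step size $\mu$. We ask what it misses for an $N$-tap LMS filter whose input is i.i.d. with zero mean, unit variance and $2N$ finite moments. If the odd moments vanish, the predicted convergence factor $1-\mu$ is *exact* for all $0<\mu\le 1/(30N)$. For such inputs and every step size, the expected matrix product is triangular and its modes belong to a finite set that does not depend on the input distribution. The expected product tends to zero for $0<\mu<2/N$, while the step sizes that keep it bounded form a set of measure at most $8e/N$. If some odd moment does not vanish, sufficiently long filters are strictly slower than predicted for small $\mu$. For a non-zero third moment and $N\ge9$ we compute the leading term of the discrepancy, which has the fractional order $\mu^{2+3/m}$ with $m=\lfloor (N-1)/2\rfloor$.

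Key words: adaptive algorithms; products of random matrices; Independence Assumption; perturbation of multiple eigenvalues

## 1. INTRODUCTION

Most design rules for adaptive filters rest on the Independence Assumption, which treats successive data vectors as independent. In a tapped delay line this is false, since successive vectors share all but one of their samples.

Work that avoids the assumption is mainly of two kinds, *perturbative* and *exact*. The first includes Mazo's expansion in the step size [2] and Butterweck's wave theory of long filters [3]. Moustakides [1] treated general Markov data by applying perturbation theory to a linear operator. Huang, Kontoyiannis and Meyn [4] carried this method to second order, and Durmus *et al.* [5] later obtained non-asymptotic moment bounds. The second kind includes the two-tap analysis of Florian and Feuer [6] and the exact expectation analysis of Douglas and Pan [7]. The latter generates a linear recursion by computer for each filter length. In a recent version, the mean of a ten-tap filter takes several hundred thousand equations [8].

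To state our problem, consider the model and the algorithm

$$y_n=X_n^{\mathsf T}W+w_n,\qquad \hat W_n=\hat W_{n-1}+\mu\,(y_n-X_n^{\mathsf T}\hat W_{n-1})Z_n \tag{1}$$

where the vectors have length $N$, $\hat W_0$ is deterministic, and the noise $w_n$ has zero mean and is independent of the data. LMS corresponds to $Z_n=X_n$. The error $\Delta_n=\hat W_n-W$ satisfies

$$\mathbb E\{\Delta_n^{\mathsf T}\}=\Delta_0^{\mathsf T}\mathbf M_n,\qquad \mathbf M_n=\mathbb E\{\mathbf A_1\cdots\mathbf A_n\},\qquad \mathbf A_t=\mathbf I-\mu X_tZ_t^{\mathsf T} \tag{2}$$

The speed of convergence in the mean is therefore measured by the factor

$$\rho(\mu)=\limsup_{n\to\infty}\|\mathbf M_n\|^{1/n} \tag{3}$$

For LMS with i.i.d. input of unit variance, the Independence Assumption gives $\mathbf M_n=(1-\mu)^n\mathbf I$, and Theorem 3 of Reference 1 confirms that $\rho(\mu)=1-\mu+\mu\,o(1)$. It is remarked there that such agreement does not in general extend to higher orders. What, then, is the $o(1)$ term in this most familiar case?

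The second order formula of Reference 4 does not answer the question. It requires distinct eigenvalues of $\mathbb E\{X_nZ_n^{\mathsf T}\}$, and here all $N$ coincide. The closest result we know is Theorem 2.6 of the same paper. It shows that for two taps and symmetric binary input the factor is linear in $\mu$ near zero, and it is accompanied by a numerical plot for three taps.

We show that the answer depends on the odd moments of the input. When they vanish, a parity argument reduces the problem, for every $N$ and $\mu$, to a sum over permutations in which the input distribution no longer appears. The $o(1)$ term is then identically zero for $\mu\le1/(30N)$. This range has the same order in $N$ as the whole range of mean stability, which we show to be $1/N$. When the third moment is non-zero and $N\ge9$, the multiple eigenvalue splits in a different way, and the correction is a fractional power of $\mu$ that depends on the filter length.

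## 2. ANALYSIS OF THE EXPECTED PRODUCT

### 2.1. Assumptions and definitions

$\mathscr A1$. The real pairs $\zeta_n=(x_n,z_n)$, $n\in\mathbb Z$, are i.i.d. with zero mean, finite moments of order $2N$ and $\mathbb E\{x_nz_n\}=1$. The data vectors are $X_n=[x_n\cdots x_{n-N+1}]^{\mathsf T}$ and $Z_n=[z_n\cdots z_{n-N+1}]^{\mathsf T}$.

$\mathscr A2$. We have $\mathbb E\{x_n^jz_n^k\}=0$ whenever $j+k\le 2N$ is odd.

The normalization in $\mathscr A1$ is harmless, since any positive value of $\mathbb E\{x_nz_n\}$ can be absorbed in $\mu$. Assumption $\mathscr A2$ holds when $\zeta_n$ and $-\zeta_n$ have the same law. Taps, rows and columns are numbered $0,\dots,N-1$, and $\|\cdot\|$ is the spectral norm.

The process $\xi_n=(\zeta_n,\dots,\zeta_{n-N+1})$ is Markov, and the operator of Reference 1 is

$$\mathscr T(\mu)G(\xi)=\mathbb E\{\mathbf A_1G(\xi_1)\mid \xi_0=\xi\} \tag{4}$$

Let $\mathscr V$ be the space of formal vector polynomials $G(\xi_0)$ whose degree in $\zeta_{-j}$ is at most $2(N-1-j)$ for each $j$. Since $\mathbf A_1$ is quadratic, $\mathscr T(\mu)$ maps $\mathscr V$ into itself. This is the finite closure on which Reference 7 is based. With $\mathscr P=\mathbb E\{\cdot\}$ we have $\mathbf M_nG=\mathscr P\mathscr T(\mu)^nG$ for constant vectors $G$.

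Under $\mathscr A2$ the polynomials of even total degree form an invariant subspace that contains the constants. We denote the restriction of $\mathscr T(\mu)$ to it by $\mathscr T_e(\mu)$, and call its eigenvalues the *modes*. For large $n$, every entry of $\mathbf M_n$ is a combination of terms $n^k\lambda^n$ with $\lambda$ a mode. By the trace formula for the spectral radius,

$$\rho(\mu)\le\limsup_{n\to\infty}|\operatorname{trace}\mathscr T_e(\mu)^n|^{1/n} \tag{5}$$

Finally, call a sequence of *lags* $i_t\in\{0,\dots,N-1\}$, $t\in\mathbb Z$, *admissible* if $t\mapsto t-i_t$ is a bijection of $\mathbb Z$. Up to time reversal these are the juggling patterns of Reference 9. A *break* is a time $t$ with $i_t\ne i_{t-1}$, and $b$ denotes the number of breaks in $\{1,\dots,n\}$. Let $\Pi_n^i$ be the set of admissible sequences equal to $i$ for $t\le0$ and for $t\ge n$. Let $\Pi_n^{\rm per}$ be the set of admissible sequences with $i_{t+n}=i_t$ for all $t$.

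### 2.2. Structure of $\mathbf M_n$ and $\mathscr T(\mu)$

**Theorem 1**

Let $\mathscr A1$, $\mathscr A2$ hold and let $\mu$ be any real number.

(a) We have $(\mathbf M_n)_{il}=0$ unless $l-i\in\{0,2,4,\dots\}$, and

$$(\mathbf M_n)_{ii}=\sum_{\Pi_n^i}(-\mu)^{b}(1-\mu)^{n-b} \tag{6}$$

(b) For $n\ge N$,

$$\operatorname{trace}\mathscr T_e(\mu)^n=\sum_{\Pi_n^{\rm per}}(-\mu)^{b}(1-\mu)^{n-b} \tag{7}$$

Consequently the modes and their algebraic multiplicities depend only on $N$ and $\mu$, and not on the law of the data.

*Proof.* See Appendix A. □

**Theorem 2**

Let $\mathscr A1$, $\mathscr A2$ hold. Then

$$\rho(\mu)=1-\mu\qquad\text{for all }0<\mu\le\frac1{30N} \tag{8}$$

Furthermore, for fixed $N$ and $\mu\to0$, the $N$ eigenvalues of $\mathscr T(\mu)$ near unity are

$$f_i(\mu)=1-\mu-i(N-1-i)\mu^3+O(\mu^4),\qquad i=0,\dots,N-1 \tag{9}$$

*Proof.* See Appendix A. □

*Comments.* By Theorem 1, an initial error in one tap affects the mean only of that tap and of later taps at even distance. Higher moments of the data can enter only through the amplitudes above the diagonal.

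Relation (8) concerns the exponential rate and not the whole trajectory. Already for LMS with three taps we have $(\mathbf M_2)_{02}=\mu^2$, where the Independence Assumption predicts zero.

## 3. EXAMPLES

### 3.1. Data and algorithms

Both assumptions hold for LMS with any symmetric i.i.d. input having unit variance and $2N$ moments. Binary, Gaussian and Laplace inputs, and normalized odd polynomials of white Gaussian noise, therefore have identical modes at every step size.

For such inputs the choice $z_n=\operatorname{sgn}(x_n)/\mathbb E|x_n|$ is also allowed. Hence Signed Regressor LMS with step size $\mu/\mathbb E|x_n|$ has exactly the modes of LMS with step size $\mu$.

### 3.2. Short filters

For $N\le2$, Theorem 1 gives $\mathbf M_n=(1-\mu)^n\mathbf I$.

For $N=3$, admissibility means that for each $s$ exactly one of $i_s=0$, $i_{s+1}=1$, $i_{s+2}=2$ holds. Equivalently, $\mathbb 1\{i_s=0\}-\mathbb 1\{i_{s+1}=2\}$ is constant in $s$. The admissible sequences are thus the constants $0$ and $2$ and the concatenations of the words $1$ and $02$. Put

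$$\mathbf C=\begin{bmatrix}0&0&-\mu\\-\mu&1-\mu&0\\-\mu&-\mu&0\end{bmatrix},\qquad \chi(\lambda)=\det(\lambda\mathbf I-\mathbf C)=\lambda^3-(1-\mu)\lambda^2-\mu^2\lambda+\mu^2$$

Then (7) equals $2(1-\mu)^n+\operatorname{trace}\mathbf C^n$, and $(\mathbf M_n)_{11}=(\mathbf C^n)_{11}$.

The middle entry of $(\lambda \mathbf I-\mathbf C)^{-1}$ is $(\lambda^2-\mu^2)/\chi(\lambda)$, and $\chi(\pm\mu)=\mu^3$. So for $\mu>0$ every root of $\chi$ appears in $\mathbf M_n$. By the Jury test, the roots lie inside the unit circle exactly when $2\mu^2+\mu<2$ and $\mu^3+\mu^4<1$. Under $\mathscr A1$, $\mathscr A2$ a three-tap filter therefore has $\mathbf M_n\to0$ if and only if

$$0<\mu<(\sqrt{17}-1)/4=0.780\ldots$$

## 4. APPLICATION TO ADAPTIVE ALGORITHMS

### 4.1. Stability in the mean

The Independence Assumption predicts convergence in the mean for $0<\mu<2$, whatever the filter length. Although it gives the exact rate in (8), it gives the wrong order of magnitude for this range.

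**Theorem 3**

Let $\mathscr A1$, $\mathscr A2$ hold. Then $\rho(\mu)<1$ for $0<\mu<2/N$. The set of real $\mu$ for which the sequence $\mathbf M_n$ is bounded has Lebesgue measure at most $8e/N$.

*Proof.* The first statement is reduced to binary data by Theorem 1. Details are in Appendix B. □

### 4.2. The LMS algorithm with asymmetric input

We now drop $\mathscr A2$, take $z_n=x_n$, and write $\gamma_k=\mathbb E\{x_n^k\}$.

**Theorem 4**

Consider LMS under $\mathscr A1$. Suppose that $\gamma_{2q+1}$ is the first non-zero odd moment and that $N\ge12q-3$. Then $\rho(\mu)>1-\mu$ for all small enough $\mu>0$.

*Proof.* See Appendix B. □

Theorems 2 and 4 together give the following characterization.

**Corollary 1**

Let the input of LMS be i.i.d. with zero mean, unit variance and all moments finite. The Independence Assumption gives the exact value of $\rho(\mu)$, for every $N$ and all sufficiently small $\mu>0$, if and only if all odd moments vanish.

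For skewed inputs we can identify the error precisely.

**Theorem 5**

Consider LMS under $\mathscr A1$ with $\gamma_3\ne0$ and $N\ge9$. Let $m=\lfloor (N-1)/2\rfloor$. Let $\kappa=1$ for odd $N$ and $\kappa=3+\sqrt{10}$ for even $N$. Then, as $\mu\downarrow0$,

$$\rho(\mu)=1-\mu+\left[(\kappa\gamma_3^2)^{1/m}\cos\frac{\pi}{m}+o(1)\right]\mu^{2+3/m} \tag{10}$$

*Proof.* See Appendix B. □

Polynomial transformations of Gaussian data, which are the leading example of Reference 1, show both behaviours. Let $\eta_n$ be standard white Gaussian noise and let $N=9$. The input $\eta_n^3/\sqrt{15}$ gives $\rho(\mu)=1-\mu$ for $0<\mu\le1/270$. The input $(\eta_n^2-1)/\sqrt2$ gives

$$\rho(\mu)=1-\mu+(2^{1/4}+o(1))\,\mu^{11/4}$$

In the second case the rate has no power series in $\mu$, although every matrix $\mathbf A_t$ is symmetric.

## 5. CONCLUSION

For delay lines with i.i.d. input and vanishing odd moments, the modes of the mean error do not depend on the input distribution. The Independence Assumption then yields the exact rate on a range of step sizes of order $1/N$, which is also the order of the true range of mean stability. For LMS with at least nine taps, skewness replaces this exactness by an explicit fractional correction.

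We do not claim that the constants $1/30$, $2$ and $8e$ are optimal. Coloured inputs and second order statistics are not covered.

## APPENDIX A

Since $(\mathbf A_t)_{jk}=\delta_{jk}-\mu x_{t-j}z_{t-k}$, we can expand

$$(\mathbf A_1\cdots\mathbf A_n)_{il}=\sum(-\mu)^{|J|}\prod_{t\in J}x_{t-i_{t-1}}\,z_{t-i_t} \tag{11}$$

The sum is over all lags $i_0=i,i_1,\dots,i_n=l$ and all sets $J\subset\{1,\dots,n\}$ that contain every break. We call such a choice a *diagram*. Its *value* is the expectation of the product over $J$.

Extend the lags by $i_t=i$ for $t<0$ and $i_t=l$ for $t>n$. Put $\sigma(t)=t-i_t$, and let $c(s)$ be the number of times $t$ with $\sigma(t)=s$. Note that $c(s)=1$ for large $|s|$. Let $\alpha(s)$ and $\beta(s)$ be the exponents of $x_s$ and $z_s$ in the product.

**Lemma 1**

Every diagram satisfies

$$\alpha(s)-\beta(s)=c(s-1)-c(s),\qquad \sum_s\,[c(s)-1]=l-i \tag{12}$$

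*Proof.* The numbers $c(s-1)$ and $c(s)$ count the times $t$ with $\sigma(t-1)+1=s$ and with $\sigma(t)=s$, respectively. For $t\notin J$ the two conditions coincide. The times in $J$ contribute $\alpha(s)$ and $\beta(s)$. This gives the first identity.

For large $L$, the $2L+1$ times in $[-L,L]$ are exactly those mapped into $[-L-i,L-l]$. This interval has $2L+1-(l-i)$ points, which gives the second identity. □

*Proof of Theorem 1.* (a) By independence and $\mathscr A2$, a diagram with non-zero value has $\alpha(s)+\beta(s)$ even for every $s$. By (12) all the $c(s)$ then have the same parity, so they are all odd. Hence $l-i$ is a sum of non-negative even numbers.

If $l=i$, then $c\equiv1$, so the lags belong to $\Pi_n^i$. Conversely, for such lags and any allowed $J$ we have $\alpha(s)=\beta(s)\le1$. The value is then a product of factors $\mathbb E\{x_sz_s\}=1$. Summing over $J$ gives (6).

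(b) Write $\mathbf A_1\cdots\mathbf A_n=\sum_g g(\xi_0)\mathbf Y_g$, where $g$ runs over monomials and $\mathbf Y_g$ depends on $\zeta_1,\dots,\zeta_n$. All these monomials obey the degree bounds defining $\mathscr V$. For $n\ge N$ the state $\xi_n$ also depends only on $\zeta_1,\dots,\zeta_n$. Computing the trace in the monomial basis gives

$$\operatorname{trace}\mathscr T_e(\mu)^n=\sum_{g\text{ of even degree}}\mathbb E\{g(\xi_n)\operatorname{trace}\mathbf Y_g\} \tag{13}$$

In other words, we keep the diagrams with $i_0=i_n$ that have even degree in the samples $\zeta_s$, $s\le0$, and we read the sample indices modulo $n$ before taking expectations. Summing the first identity of (12) over $s\le0$ shows that this degree is even exactly when $c(0)$ is odd.

Let $\bar c(s)$ be the number of $t\in\{0,\dots,n-1\}$ with $\sigma(t)\equiv s\pmod n$. For these $t$ we have $|\sigma(t)|<n$, and no other $t$ has $\sigma(t)=0$. Hence $\bar c(0)=c(0)$.

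The first identity of (12) holds, by the same proof, for $\bar c$ and the exponents of the samples indexed modulo $n$. A retained diagram with non-zero expectation therefore has all $\bar c(s)$ odd. These $n$ numbers add up to $n$, so they all equal one. This says that the periodic extension of $i_0,\dots,i_{n-1}$ belongs to $\Pi_n^{\rm per}$. Conversely, every such diagram is retained and has expectation one, as in (a). Summing over $J$ gives (7).

The traces of all powers $n\ge N$ determine the non-zero eigenvalues with their multiplicities, and the dimension of the space depends only on $N$. This proves the last statement. □

For Theorem 2 we need two more lemmas. The first is Kato's reduction [10], as used in Reference 1, in a form that allows us to read off Taylor coefficients.

**Lemma 2**

Under $\mathscr A1$ there is an $N\times N$ matrix $\mathbf F(\mu)$, holomorphic near zero, whose eigenvalues are those of $\mathscr T(\mu)$ near unity. For small $\mu$ its spectral radius is $\rho(\mu)$. For each fixed $n\ge1$,

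$$\mathbf F(\mu)=\mathbf M_{n+1}\mathbf M_n^{-1}+O(\mu^{\lfloor n/N\rfloor}) \tag{14}$$

*Proof.* The operator $\mathscr T(0)$ fixes the constants and satisfies $\mathscr T(0)^N=\mathscr P$. For small $\mu$, the spectral projection $\mathscr P(\mu)$ of $\mathscr T(\mu)$ for the disc $|\lambda-1|<1/2$ is therefore holomorphic, with $\mathscr P(0)=\mathscr P$. Also, $\mathscr P$ maps the range of $\mathscr P(\mu)$ bijectively onto the constants. Let $\mathbf F(\mu)$ be the restriction of $\mathscr T(\mu)$ to that range, transported by this bijection.

Put $\mathscr H(\mu)=\mathscr T(\mu)[1-\mathscr P(\mu)]$. For constant $G$ put $\mathbf R(\mu)G=\mathscr P\mathscr P(\mu)G$. Then

$$\mathbf M_nG=\mathbf F(\mu)^n\mathbf R(\mu)G+\mathscr P\mathscr H(\mu)^nG$$

Here $\mathbf F(0)=\mathbf R(0)=\mathbf I$, and $\mathscr H(\mu)^N=O(\mu)$ because $\mathscr H(0)^N=0$. Both the statement on $\rho(\mu)$ and (14) follow. □

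Next we decompose admissible sequences. Call $t$ a *cut* if $\sigma(t')<\sigma(t)<\sigma(t'')$ whenever $t'<t<t''$. Cuts have two properties.

(i) *All cuts have the same lag.* Indeed, if $t<t'$ are cuts, then $\sigma$ maps $[t,t']$ onto $[\sigma(t),\sigma(t')]$.

(ii) *If the lag is constant on $t,\dots,t+N-1$, these times are cuts.* Their images fill an interval containing $t$. Earlier times have images below $t$ and later times have images above $t$. By injectivity, these images lie to the left and to the right of that interval, respectively.

An *excursion* of length $j$ at tap $i$ is an element of $\Pi_j^i$ with no cut in $\{1,\dots,j-1\}$. For $j\ge2$, the map $\pi(t)=\sigma(t)+i$ permutes $\{1,\dots,j-1\}$, moves both $1$ and $j-1$, and satisfies

$$-(N-1-i)\le\pi(t)-t\le i \tag{15}$$

Divide $\{1,\dots,j-1\}$ into *runs*, that is, maximal intervals of constant lag. If there are $k$ runs, then $k\ge2$ and there are $k+1$ breaks. By (ii) every run is shorter than $N$, so $j\le kN$. Let $E_k$ be the number of excursions at tap $i$ with $k$ runs.

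**Lemma 3**

Let $N\ge3$.

(a) We have $E_2=i(N-1-i)$, $E_3\le NE_2$, and $E_k\le12k(k-1)(4N)^{k-2}E_2$ for all $k\ge2$.

(b) For $n\ge N$, at most $N(6N)^k$ elements of $\Pi_n^{\rm per}$ have no cut and have $b=k$.

*Proof.* (a) With two runs, $\pi$ exchanges two adjacent blocks. By (15) their lengths are at most $N-1-i$ and $i$, which gives $E_2$.

With three runs, $\pi$ must reverse their order, since any other order merges two runs or fixes an end point. The three lengths are then at most $N-1-i$, $N$ and $i$, which gives the bound on $E_3$.

For general $k$, inversion of $\pi$ exchanges $i$ and $N-1-i$ and preserves the number of runs. We may therefore assume $a=N-1-i\le i$. If $a=0$, then (15) forces $\pi$ to be the identity and $E_k=0$. Let $a\ge1$, and let $1=\tau_1<\dots<\tau_k$ be the starting times of the runs. The time $\pi^{-1}(1)\le1+a$ is not in the first run, so $\tau_2\le1+a$.

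Divide the positive integers into consecutive cells of $N$ points, and let $n_0,n_1,\dots$ count the starting times in each cell. Then $n_0\ge2$ and no cell is skipped, so there are at most $2^{k-2}$ choices for these numbers. Given them, the number of choices for $\tau_2,\dots,\tau_k$ and $j$ is at most

$$\frac{aN^{k-1}}{(n_0-2)!\,\prod_{r\ge1}n_r!}$$

It remains to choose the order in which the images of the runs appear from left to right. When the first unfilled point is $s$, the next run must start in $[s-i,s+a]$, an interval that meets at most two cells. The order is thus determined by one binary choice per run together with an ordering of the runs in each cell. This gives at most $2^k\prod_r n_r!$ possibilities.

Multiplying, $E_k\le k(k-1)4^{k-1}aN^{k-1}$. The claim follows because $E_2=a(N-1-a)\ge aN/3$.

(b) Divide $\{1,\dots,n\}$ into cells of $N$ points, the last one possibly shorter. By (ii), every cell except possibly the last contains a break. There are thus at most $2^k$ choices for the numbers $n_r$ of breaks in the cells, and then at most $N^k/\prod_r n_r!$ choices for the breaks.

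Choose the lag of the run that starts at the first break, in at most $N$ ways. Then place the images of the other runs successively around $\mathbb Z/n\mathbb Z$, as in (a). An arc of $N$ points meets at most three cells, so there are at most $3^k\prod_r n_r!$ ways to do so. Multiplying gives the bound. □

*Proof of Theorem 2.* For $i=0$ and $i=N-1$, the set $\Pi_n^i$ contains only the constant sequence, because a permutation of a finite interval whose displacements all have one sign is the identity. So $(\mathbf M_n)_{00}=(1-\mu)^n$ and $\rho(\mu)\ge1-\mu$. For $N\le2$ we get $\mathbf M_n=(1-\mu)^n\mathbf I$, and the theorem follows from Lemma 2.

Let $N\ge3$ and $0<\mu\le1/(30N)$. Put $\varepsilon=\mu/(1-\mu)$ and $y=4N\varepsilon$. Then $N\varepsilon\le3/89<0.034$ and $y<1/7$.

Fix a tap $i$. By (6),

$$d_n=\frac{(\mathbf M_n)_{ii}}{(1-\mu)^n}=\sum_{\Pi_n^i}(-\varepsilon)^b$$

Let $K_j$ be the corresponding sum over excursions of length $j$, so that $K_1=1$. Splitting at the cuts gives

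$$\sum_{n\ge0}d_n\omega^n=\frac1{1-\omega-K(\omega)},\qquad K(\omega)=\sum_{j\ge2}K_j\omega^j \tag{16}$$

We claim that the denominator has no zero in $|\omega|<1$. For the two end taps $K=0$, so assume $E_2>0$. By Lemma 3 and $E_2\le N^2/4$,

$$\sum_{j\ge2}j|K_j|\le\sum_{k\ge2}kNE_k\varepsilon^{k+1}\le3(N\varepsilon)^3\sum_{k\ge2}k^2(k-1)y^{k-2}\le\frac{18(N\varepsilon)^3}{(1-y)^4}<1 \tag{17}$$

In $K(1)=\sum_kE_k(-\varepsilon)^{k+1}$ only odd $k$ contribute positive terms. Therefore

$$K(1)\le-\varepsilon^3E_2\Big[1-N\varepsilon-12\sum_{k=5,7,\dots}k(k-1)y^{k-2}\Big]<0 \tag{18}$$

To check the last inequality, note that the first term of the series, including the factor $12$, is below $240/343$. Successive terms have ratio below $2.1/49$, so the total is below $0.74$.

For $|\omega|<1$, (17) allows us to write $K(\omega)=K(1)-(1-\omega)\vartheta$ with $|\vartheta|<1$. A zero of the denominator would give $(1-\omega)(1+\vartheta)=K(1)<0$. This is impossible, since both factors have positive real part. The claim follows, and $\limsup|d_n|^{1/n}\le1$ for every tap.

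Now divide (7) by $(1-\mu)^n$. Consider a periodic sequence that has cuts, and let $i$ be their common lag. Let $t_0\le0<t_0+j$ be consecutive cuts, so that $j\le n$ and $t_0$ has $j$ possible values. The sequence is specified by $t_0$, an excursion of length $j$, and an arbitrary element of $\Pi_{n-j}^i$. Sequences without cuts have $b\ge1$ and are counted by Lemma 3(b). Showing the dependence on the tap by a superscript, we obtain

$$\Big|\frac{\operatorname{trace}\mathscr T_e(\mu)^n}{(1-\mu)^n}-\sum_{i=0}^{N-1}\sum_{j=1}^njK_j^id_{n-j}^i\Big|\le N\sum_{k\ge1}(6N\varepsilon)^k\le N$$

By (17) and the bound on $d_n^i$, the double sum grows subexponentially. Relation (5) gives $\rho(\mu)\le1-\mu$, which proves (8).

For (9), Theorem 1 and (14) show that every Taylor coefficient of $\mathbf F(\mu)$ is upper triangular. For $n\ge4N$ its diagonal entries are $(1-\mu)d_{n+1}^i/d_n^i+O(\mu^4)$. A non-constant element of $\Pi_n^i$ has at least three breaks. It has exactly three only when it contains a single non-trivial excursion, and that excursion has two runs. Such an excursion has length $j\le N$ and $n-j+1$ possible positions. Hence $d_{n+1}^i/d_n^i=1-E_2\mu^3+O(\mu^4)$, which gives (9). □

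## APPENDIX B

*Proof of Theorem 3.* By Theorem 1(b), we may evaluate the trace in (5) for $x_n=z_n=\pm1$ with equal probabilities. For $0<\mu<2/N$, each $\mathbf A_t$ is then a contraction. It fixes the vectors orthogonal to $X_t$ and strictly shortens all others. So $\|\mathbf A_1\cdots\mathbf A_N\|<1$ whenever $X_1,\dots,X_N$ span $\mathbb R^N$.

This event has positive probability, since it occurs when the samples involved are $-1$ up to time $0$ and $+1$ afterwards. Hence $\delta=\mathbb E\|\mathbf A_1\cdots\mathbf A_N\|<1$.

By (13), the trace is the average of the two values of $\mathbb E\{\operatorname{trace}\mathbf A_1\cdots\mathbf A_n\}$ obtained by substituting $\xi_0=\xi_n$ and $\xi_0=-\xi_n$. After either substitution all factors are still contractions. The blocks $\mathbf A_{(2r-1)N+1}\cdots\mathbf A_{2rN}$, $1\le r\le n/(2N)$, are unaffected and independent. The trace is therefore at most $N\delta^{\lfloor n/(2N)\rfloor}$ in modulus, and (5) gives $\rho(\mu)<1$.

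For the second statement we use Pólya's theorem [11]: if a real polynomial $P$ has degree $n$ and leading coefficient $a$, then the set $\{\mu\in\mathbb R:|P(\mu)|\le C\}$ has measure at most $4(C/(2|a|))^{1/n}$.

Take $h=\lceil N/2\rceil$ and $i=h-1$. By (6), $(\mathbf M_n)_{ii}$ has degree $n$ and leading coefficient $(-1)^n|\Pi_n^i|$. Permutations acting within consecutive blocks of $h$ points satisfy (15), so $|\Pi_n^i|\ge(h!)^{\lfloor(n-1)/h\rfloor}$. Letting $n\to\infty$, the set where $\sup_n|(\mathbf M_n)_{ii}|\le C$ has measure at most

$$\frac4{(h!)^{1/h}}\le\frac{4e}h\le\frac{8e}N$$

These sets increase with $C$, so their union obeys the same bound. □

From now on $z_n=x_n$, and $\gamma_{2q+1}$ is the first non-zero odd moment. With a diagram from $i$ to $l$ having $J=\{t_1<\dots<t_k\}$ we associate the $k+1$ *segments*

$$S_0=(-\infty,t_1-i],\qquad S_j=[t_j-i_{t_j},\,t_{j+1}-i_{t_j}]\quad(1\le j<k),\qquad S_k=[t_k-l,\infty)$$

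We call $i_{t_j}$ the lag of $S_j$. The number of segments containing $[s,s+1]$ is $c(s)$. The exponent of $x_s$ in (11) is the number of segments with an end point at $s$.

Put $\boldsymbol\Phi=\mathbf F(\mu)/(1-\mu)-\mathbf I$.

**Lemma 4**

(a) For $l\ge i$ we have $\Phi_{il}=\mu^2+O(\mu^3)$ if $l-i\in\{2,4,\dots\}$, and $\Phi_{il}=O(\mu^3)$ otherwise.

(b) For $l<i$ we have $\Phi_{il}=-\Gamma_{il}\mu^{4q+1}+O(\mu^{4q+2})$. Here $\Gamma_{il}$ is the sum of the values of the diagrams from $i$ to $l$ with $|J|=4q+1$, counted up to translation in time. All these values are non-negative.

(c) Column $0$ and row $N-1$ of $\boldsymbol\Phi$ vanish.

*Proof.* (a) Write $\mathbf A_t=(1-\mu)(\mathbf I-\varepsilon\mathbf B_t)$, with $\mathbf B_t=X_tX_t^{\mathsf T}-\mathbf I$ and $\varepsilon=\mu/(1-\mu)$. Then (14) gives

$$\boldsymbol\Phi=\mu^2\sum_{d\ge1}\mathbb E\{\mathbf B_0\mathbf B_d\}+O(\mu^3)$$

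The $(i,l)$ entry of $\mathbb E\{\mathbf B_0\mathbf B_d\}$ is $\sum_j\operatorname{cov}(x_{-i}x_{-j},\,x_{d-j}x_{d-l})$. A term is non-zero only when the two pairs of indices coincide. This means $j=i+d$ and $l=i+2d$, and the term then equals one.

(b) Consider a diagram with $l<i$ and non-zero value. By (12), $c(s_0)=0$ for some $s_0$. Every segment then lies either in $(-\infty,s_0]$ or in $[s_0+1,\infty)$, with $S_0$ on the left and $S_k$ on the right.

The total number of end points on the left is odd. Some sample there must have an odd exponent, and this exponent is at least $2q+1$. Each segment contributes at most one to it, so there are at least $2q+1$ segments on the left. The same holds on the right, and therefore $k\ge4q+1$.

If $k=4q+1$, all $2q+1$ left segments have an end point at the end point of $S_0$. The other exponents on the left are at most $2q$, and hence even. The right side is analogous. The value is thus $\gamma_{2q+1}^2$ times a product of even moments, which is positive.

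Consequently the strictly lower triangular part of $\mathbf M_n$ is $-\mu^{4q+1}\boldsymbol\Gamma(n)+O(\mu^{4q+2})$, where $\boldsymbol\Gamma(n)$ sums these values over $J\subset\{1,\dots,n\}$. Since $\mathbf M_n=\mathbf I+O(\mu)$, the strictly lower part of $\mathbf M_{n+1}\mathbf M_n^{-1}$ is

$$-\mu^{4q+1}[\boldsymbol\Gamma(n+1)-\boldsymbol\Gamma(n)]+O(\mu^{4q+2})$$

The difference in brackets counts the diagrams with $\max J=n+1$. By (14) it is constant for large $n$, and it then counts each translation class once.

(c) Let $e_j$ be the coordinate vectors. Averaging $\mathbf A_ne_0$ over $x_n$, which occurs in no earlier factor, gives $(1-\mu)e_0$. Averaging $e_{N-1}^{\mathsf T}\mathbf A_1$ over $x_{2-N}$, which occurs in no later factor, gives $(1-\mu)e_{N-1}^{\mathsf T}$. By induction, $\mathbf M_ne_0=(1-\mu)^ne_0$ and $e_{N-1}^{\mathsf T}\mathbf M_n=(1-\mu)^ne_{N-1}^{\mathsf T}$. Now apply (14). □

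*Proof of Theorem 4.* Take $i=10q-3$ and $l=2q-1$. Let $J$ consist of $4q+1$ consecutive times, and give the finite segments the lags

$$i,\ i+1,\ \dots,\ i+2q-1,\ 0,\ 1,\ \dots,\ 2q-1$$

These lags are allowed because $N\ge12q-3$. The value of the diagram is $\gamma_{2q+1}^2\gamma_{2q}^2$, so $\Gamma_{il}>0$.

Expand $\operatorname{trace}\boldsymbol\Phi^{4q}$ as a sum over closed walks on the taps, and apply Lemma 4. A walk that never descends is constant and contributes $O(\mu^{12q})$. Any other walk has order at least $(4q+1)+2(4q-1)=12q-1$, and its coefficient at that order is non-positive. For the walk $l,l+2,\dots,i,l$ this coefficient is negative. Hence, for some $C>0$,

$$\operatorname{trace}\boldsymbol\Phi^{4q}=-C\mu^{12q-1}+O(\mu^{12q}) \tag{19}$$

Lemma 4 also gives $\operatorname{trace}\boldsymbol\Phi=O(\mu^3)$ and $\operatorname{trace}\boldsymbol\Phi^2=O(\mu^6)$.

Suppose that $\rho(\mu)\le1-\mu$ along a sequence $\mu\downarrow0$. By Lemma 2, the eigenvalues $\nu_j$ of $\boldsymbol\Phi$ then satisfy $|1+\nu_j|\le1$, so $\operatorname{Re}\nu_j\le0$. The bound on $\operatorname{trace}\boldsymbol\Phi$ forces $\operatorname{Re}\nu_j=O(\mu^3)$. It follows that

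$$\sum_j(\operatorname{Im}\nu_j)^2=\sum_j(\operatorname{Re}\nu_j)^2-\operatorname{trace}\boldsymbol\Phi^2=O(\mu^6)$$

Thus every $\nu_j$ is $O(\mu^3)$, which contradicts (19). □

*Proof of Theorem 5.* Here $q=1$. By Lemma 4(c), the eigenvalues of $\boldsymbol\Phi$ are two zeros together with those of its submatrix on the taps $1,\dots,N-2$. We treat this submatrix by a diagonal scaling, as in Lidskii's perturbation theory [12].

Give tap $i$ the level $h(i)=\lfloor(i-1)/2\rfloor\in\{0,\dots,m-1\}$. Put $\theta=3/m$, which is less than one since $m\ge4$, and define

$$\Psi_{il}=\mu^{-2-\theta+\theta[h(l)-h(i)]}\,\Phi_{il},\qquad 1\le i,l\le N-2$$

The matrix $\boldsymbol\Psi$ is similar to $\mu^{-2-\theta}$ times the submatrix. By Lemma 4:

- $\Psi_{i,i+2}\to1$ as $\mu\downarrow0$;
- the other entries with $l\ge i$ are $O(\mu^\theta)+O(\mu^{1-\theta})$;
- for $l<i$ we have $\Psi_{il}=\mu^{\theta[m-1-h(i)+h(l)]}\,[-\Gamma_{il}+O(\mu)]$.

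So $\boldsymbol\Psi$ converges to a block cyclic matrix $\boldsymbol\Psi^0$. Its only non-zero entries are $\Psi^0_{i,i+2}=1$ and the entries $-\Gamma_{il}$ from level $m-1$ to level $0$.

We now compute $\Gamma_{il}$ for $i=N-1-u$ and $l=v$, where $u,v\in\{1,2\}$. Let $p$ and $r$ be the end points of $S_0$ and $S_5$. By the proof of Lemma 4(b), the finite segments of a contributing diagram are two copies of a segment $P$ with an end point at $p$, and two copies of a segment $Q$ with an end point at $r$. The value of the diagram is $\gamma_3^2$. If $\ell$ and $\ell'$ are the lengths of $P$ and $Q$, then $t_5-t_1=2\ell+2\ell'$, so

$$r-p=N-1-u-v+2\ell+2\ell'\ge N-1 \tag{20}$$

Up to translation, the diagram is determined by $P$, $Q$ and the order of the four segments. The only constraint is that all lags lie in $\{0,\dots,N-1\}$.

Consider first the order $PPQQ$. If $P=[p,p+\ell]$, its two lags are $i$ and $i+\ell$, which requires $\ell\le u$. If $P=[p-\ell,p]$, they are $i+\ell$ and $i+2\ell$, which requires $2\ell\le u$. There is thus one choice of $P$ for $u=1$, and there are three for $u=2$. Similarly, the lags of $Q$ are either $l-\ell',\,l$ or $l-2\ell',\,l-\ell'$. This gives one choice of $Q$ for $v=1$ and three for $v=2$.

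In any other order some $Q$ is immediately followed by $P$, and there the lag increases by at least $r-p$. By (20) this forces $u=v=2$, $P=[p,p+1]$ and $Q=[r-1,r]$. In position $j$, the segment $P$ then has lag $N-4+j$ and the segment $Q$ has lag $j-2$. The only additional order allowed is $PQPQ$. Therefore

$$\begin{bmatrix}\Gamma_{N-3,1}&\Gamma_{N-3,2}\\ \Gamma_{N-2,1}&\Gamma_{N-2,2}\end{bmatrix}=\gamma_3^2\begin{bmatrix}3&10\\1&3\end{bmatrix} \tag{21}$$

The non-zero eigenvalues $\nu$ of $\boldsymbol\Psi^0$ are all the $m$th roots of the non-zero eigenvalues of the product of its $m$ blocks.

For odd $N$, the top level is the single tap $N-2$. The product taken from that level is $-\Gamma_{N-2,1}$, so $\nu^m=-\gamma_3^2$.

For even $N$, the product is the negative of (21). So $\nu^m=-(3+\sqrt{10})\gamma_3^2$ or $\nu^m=(\sqrt{10}-3)\gamma_3^2$. The first family has the larger maximal real part, because for $m\ge4$

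$$\cos^m(\pi/m)\ge e^{-\pi^2/m}>0.08>\frac{\sqrt{10}-3}{\sqrt{10}+3}$$

In both cases $\max\operatorname{Re}\nu=(\kappa\gamma_3^2)^{1/m}\cos(\pi/m)$. By continuity of eigenvalues, those of $\mathbf F(\mu)$ have the form $(1-\mu)[1+\mu^{2+\theta}(\nu+o(1))]$, where $\nu$ runs over the eigenvalues of $\boldsymbol\Psi^0$ and two additional zeros. Taking the largest modulus and using Lemma 2 gives (10). □
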